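# The Optimal Privacy Cost of Rank Reduction without an Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

When non-private PCA precedes a differentially private mechanism, the known privacy guarantee deteriorates with the inverse eigengap of the data. We determine the cost of this pre-processing when nothing is assumed about the spectrum. Consider $n$ records in the unit ball of $\mathbb R^d$, reduced to rank $k$ with excess reconstruction error $\gamma$ and then passed to a mechanism that satisfies Smooth Rényi DP at level $\varepsilon$. For small $\gamma$, $d\ge3k$ and $n\varepsilon\ge k/\gamma$, the best possible reduction multiplies $\varepsilon$ by
$$\Theta\Big(1+\min\Big\{\sqrt{\frac k\gamma},\ \frac{k\sqrt d}{\gamma n\varepsilon}\Big\}\Big).$$
The guarantee holds for every dataset, with no logarithmic factors and no failure probability. In high dimension it is attained by choosing an encoder privately in a small random sketch and fitting the decoder non-privately. Randomization is necessary: every deterministic reduction pays a factor $\Omega(n/k^2)$.

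## 1 Introduction

Reducing the rank of a dataset is a common first step in private learning. Doing so under Differential Privacy (DP) requires a sample size that grows polynomially with the ambient dimension (Dwork et al., 2014). A pipeline, however, need not publish the subspace it uses. Only its final output has to be private.

Hu, Sanyal and Schölkopf (2024) turned this observation into a framework. Many mechanisms satisfy *Smooth Rényi DP* (SRDP): they hide a change in all records at once, provided that the total displacement is small. If the eigengaps of the data are at least $g$, replacing one record displaces the output of PCA by $O(1/g)$ in total. Non-private PCA therefore multiplies the privacy parameter by $O(1/g)$, in any dimension.

This bound becomes vacuous as the gap closes. Hu et al. obtain an unconditional guarantee by privately testing the gap and refusing to answer when it is small. Yet a small gap is no obstacle to low-rank approximation. It only means that several subspaces are almost equally good. This leads us to ask:

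> *How much privacy must a pipeline give up to reduce every dataset to rank $k$ almost optimally?*

We answer this question up to constant factors. Write $\gamma$ for the permitted excess error and $\kappa=k/\gamma$.

1. We give a randomized reduction that multiplies the privacy parameter by $O(\sqrt\kappa)$ once $n\varepsilon\ge\kappa$, for all datasets and all dimensions (Theorem 2).
2. We prove a lower bound for every reduction (Theorem 3). It shows that the better of our algorithm and noisy-covariance PCA is optimal (Theorem 1), and that the sample-size condition is needed.
3. We show that no deterministic reduction has a cost independent of $n$ (Theorem 4). With randomization, such a cost is achievable even by orthogonal projections (Theorems 5 and 6).

**Related Work.** The closest work is Hu et al. (2024), whose model we adopt. Debenedetti et al. (2024) demonstrate attacks that exploit unaccounted pre-processing.

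Private PCA releases its subspace. For this task, Dwork et al. (2014) give a gap-free algorithm and prove that $\tilde\Omega(k\sqrt d)$ records are necessary at constant accuracy. Singhal and Steinke (2021) and Tsfadia (2024) remove the dependence on $d$ when the multiplicative spectral gap is polynomially large in $d$. Gu et al. (2026) and Ene and Nguyen (2026) give gap-free private algorithms for one direction under distributional assumptions. We make neither kind of assumption, and we avoid the dimension because the subspace stays hidden. Consistent low-rank approximation (see Woodruff et al., 2026, Section 7.5.2) limits the movement of a subspace along a stream, whereas privacy concerns all neighboring datasets.

Several of our tools are borrowed. Making a private choice in a random sketch and then returning to the ambient space is a method from private clustering (Balcan et al., 2017). Our encoder rests on the Nyström approximation (Gittens and Mahoney, 2016), and our decoder on the stability of regularized regression (Bousquet and Elisseeff, 2002). Splitting a change into a divergence and a displacement is in the spirit of Feldman et al. (2018). The lower bound uses fingerprinting (Bun et al., 2014; Dwork et al., 2015). Its new feature is that the attacker sees only the output of a smooth mechanism run on the reduced records.

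## 2 Preliminaries

### 2.1 Rényi DP and Smooth Rényi DP

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. A dataset is a tuple $S=(x_1,\dots,x_n)\in\mathcal X^n$, and two datasets are *neighbors* if they differ in at most one position. Put $d_{12}(S,S')=\sum_i\|x_i-x_i'\|$, and let $D_\alpha$ be the Rényi divergence of order $\alpha>1$.

**Definition 1** (Mironov, 2017; Bun and Steinke, 2016). An algorithm is *$\delta$-approximately $(\alpha,\hat\varepsilon)$-RDP* if, for all neighbors $S,S'$, its two output laws dominate $(1-\delta)\nu$ and $(1-\delta)\nu'$ respectively, for some distributions with $D_\alpha(\nu\|\nu')\le\hat\varepsilon$. When $\delta=0$ it is *$(\alpha,\hat\varepsilon)$-RDP*.

**Definition 2** (Hu et al., 2024). A mechanism $\mathcal A$ is *$(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP* if $D_\alpha(\mathcal A(S)\|\mathcal A(S'))\le\tilde\varepsilon(\alpha,\tau)$ for all $\alpha>1$, all $\tau>0$ and all $S,S'$ with $d_{12}(S,S')\le\tau$.

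We call $\mathcal A$ *$\varepsilon$-smooth* if this holds with $\tilde\varepsilon(\alpha,\tau)=\alpha\varepsilon^2\tau^2/2$. Examples are the Gaussian mechanism for a Lipschitz statistic, and DP gradient descent when gradients are Lipschitz in the record (Hu et al., 2024, Table 1).

### 2.2 Rank reduction

Fix $1\le k\le d$ and $0<\gamma\le1$, and set $\kappa=k/\gamma$. We use the uncentered matrix $\Sigma=\frac1n\sum_ix_ix_i^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The sum of the $k$ largest eigenvalues of a matrix is denoted $\operatorname{top}_k$.

**Definition 3.** A *reduction* is a randomized map $\pi:\mathcal X^n\to\mathcal X^n$ whose output $(\hat x_1,\dots,\hat x_n)$ always spans at most $k$ dimensions. It is *$\gamma$-accurate* if, on every dataset, the expectation of
$$\operatorname{exc}=\frac1n\sum_i\|x_i-\hat x_i\|^2-\sum_{j>k}\lambda_j$$
is at most $\gamma$.

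Exact PCA has $\operatorname{exc}=0$. If $P$ is an orthogonal projection of rank at most $k$ whose range contains the outputs, then
$$\operatorname{exc}=\big[\operatorname{top}_k(\Sigma)-\operatorname{tr}(P\Sigma)\big]+\frac1n\sum_i\|\hat x_i-Px_i\|^2,\tag{1}$$
and both terms are nonnegative.

**Definition 4.** The *price* $K^\star$ is the infimum of all $K\ge1$ for which some $\gamma$-accurate reduction $\pi$ has the following property. For every $\varepsilon$-smooth $\mathcal A$ and every $\alpha>1$, the pipeline $\mathcal A\circ\pi$ is $(\alpha,\alpha K^2\varepsilon^2/2)$-RDP.

For matrices, $\|\cdot\|$ is the operator norm and $|X|=(X^\top X)^{1/2}$. The map $\operatorname{clip}$ is the Euclidean projection onto $\mathcal X$. A *symmetric Gaussian matrix* is $(X+X^\top)/2$, where $X$ has independent $\mathcal N(0,1)$ entries. It is a standard Gaussian vector in the space of symmetric matrices with the Frobenius norm. The letters $c,C$ denote positive absolute constants.

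## 3 Main Results

**Theorem 1.** *If $\gamma\le c$, $d\ge3k$, $\varepsilon\le1$ and $n\varepsilon\ge\kappa$, then*
$$K^\star=\Theta\Big(1+\min\Big\{\sqrt\kappa,\ \frac{\kappa\sqrt d}{n\varepsilon}\Big\}\Big).$$

Thus noisy-covariance PCA is optimal up to dimension about $(n\varepsilon)^2/\kappa$, after which the price stops growing. Table 1 summarizes the bounds. Complete proofs are in the appendix.

| Reduction | Requirement | Factor multiplying $\varepsilon$ |
|---|---|---|
| Exact PCA (Hu et al., 2024) | eigengaps at least $g$ | $O(1/g)$ |
| Noisy covariance (Dwork et al., 2014) | none | $O(1+\kappa\sqrt d/(n\varepsilon))$ |
| Algorithm 1 | $n\varepsilon\ge\kappa$ | $O(\sqrt\kappa)$ |
| Exponential sketch (Theorem 6) | none | $O(\kappa\log(4d))$ |
| Any reduction | as in Theorem 3 | $\Omega(\min\{\sqrt\kappa,\kappa\sqrt d/(n\varepsilon)\})$ |
| Any deterministic reduction | as in Theorem 4 | $\Omega(n/k^2)$ |

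*Table 1: Privacy cost of rank reduction before an $\varepsilon$-smooth mechanism.*

### 3.1 A private encoder with a non-private decoder

PCA performs two tasks. It chooses among competing directions, and it locates the chosen directions in $\mathbb R^d$. The first task is unstable, but only $O(\kappa)$ directions compete, so it can be privatized cheaply. The second is expensive to privatize, but it is stable. Algorithm 1 separates the two.

**Algorithm 1.** Set $\eta=1/(1000\kappa)$, $r=\lceil16/\eta\rceil$ and $\sigma=\eta/(6\sqrt r)$.

1. *Sketch.* Draw $G\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,1/r)$ entries. Let $g_i=G^\top x_i$ if $\|G^\top x_i\|\le2$, and $g_i=0$ otherwise. Form $\Phi=\frac1n\sum_ix_ig_i^\top$ and $\Psi=\frac1n\sum_ig_ig_i^\top$.
2. *Perturb.* With independent $r\times r$ symmetric Gaussian matrices $N_1,N_2$, set
$$A=|\Phi|+\sigma N_1,\qquad B=\Psi+2\eta I+\sigma N_2.$$
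3. *Encode.* If $B$ is not positive definite or $\|B^{-1}A\|>15$, return the all-zero dataset. Otherwise put $J=B^{-1}A$ and $H=AB^{-1}A$. Let $W\in\mathbb R^{r\times k}$ contain $k$ leading orthonormal eigenvectors of $H$, chosen by a fixed rule, and let $\Lambda=W^\top HW$. Set $y_i=W^\top J^\top g_i$.
4. *Decode.* Let $M\in\mathbb R^{d\times k}$ minimize the strongly convex function
$$F_S(M)=\frac1n\sum_i\|x_i-My_i\|^2+\eta\|M\|_F^2\quad\text{subject to }\|M\|\le1.$$
Return $\hat x_i=\operatorname{clip}(My_i)$.

**Theorem 2.** *Algorithm 1 is a $\gamma$-accurate reduction $\pi$. If $\mathcal A$ is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP, then for all $n$, $d$ and $\alpha>1$, the pipeline $\mathcal A\circ\pi$ is $(\alpha,\hat\varepsilon)$-RDP with*
$$\hat\varepsilon=\tilde\varepsilon(\alpha,C\sqrt\kappa)+\frac{C\alpha\kappa^3}{n^2}.$$

*Proof sketch.* The transcript $(G,A,B)$ is a Gaussian mechanism on two $r\times r$ matrices, which gives the second term. Given the transcript, the code $y_i$ depends on $x_i$ alone and has bounded norm. Replacing one example in the ridge regression of Step 4 then moves the fitted values by $O(\eta^{-1/2})$ in total, which gives the first term. For accuracy, $H$ agrees with $\Sigma$ up to an isometry and an error $O(\eta)$, so the excess error is $O(k\eta)$. ∎

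**Comparison with the eigengap analysis.** The gap after $\lambda_k$ is at most $\lambda_k\le1/k$. The bound $O(1/g)$ is therefore of order at least $k$, even on the most favorable data. At constant accuracy, Theorem 2 gives order $\sqrt k$ on all data.

### 3.2 A matching lower bound

**Theorem 3.** *Let $\gamma\le2^{-25}$, $n\ge\kappa$, $\varepsilon>0$ and $0\le\delta\le n^{-2}$, and let $q$ be an integer with $3k\le q\le d$. For every $\gamma$-accurate reduction $\pi$ there is an $\varepsilon$-smooth Gaussian mechanism $\mathcal A$ with the following property. If $\mathcal A\circ\pi$ is $\delta$-approximately $(\alpha,\hat\varepsilon)$-RDP for some $\alpha>1$, then*
$$\hat\varepsilon+3\delta\ \ge\ c\min\Big\{\varepsilon^2\Big(\kappa+\frac{\kappa^2}q\Big),\ \frac{\kappa^2q}{n^2}\Big\}.$$

*Proof sketch.* Each of $k$ directions is tilted by a group of $m\asymp n/\kappa$ random records, and an accurate reduction must follow the tilts. A constant fraction of the dataset consists of short, known *probe* records arranged in a Hadamard design. Every tilt moves every probe, so a signed sum of the reduced probes amplifies a tilt by at least order $\sqrt{nm}$. Fingerprinting shows that some record has influence $\Omega(1/m)$ on its tilt. Its influence on the sum is then $\Omega(\sqrt{n/m})=\Omega(\sqrt\kappa)$. ∎

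Taking $q=d$ gives the lower bound in Theorem 1. If instead $3k\le n\varepsilon\le\min\{\kappa,d\}$, taking $q=\lceil n\varepsilon\rceil$ gives $K^\star=\Omega(\kappa/\sqrt{n\varepsilon})$. This exceeds $\sqrt\kappa$ by an unbounded factor when $n\varepsilon=o(\kappa)$, so the sample-size threshold in Theorem 1 has the right order.

## 4 Privacy Guarantees of Restricted Reductions

### 4.1 Deterministic reductions

The framework of Hu et al. (2024) treats deterministic pre-processing. Within that class, no modification of PCA can remove the assumption on the data.

**Theorem 4.** *Let $d\ge2k$, $n\ge4k$ and $\gamma\le2^{-11}$. Every deterministic $\gamma$-accurate reduction has neighbors $S,S'$ with*
$$d_{12}(\pi(S),\pi(S'))\ge2^{-15}\,n/k^2.$$
*Consequently, it multiplies the parameter of some $\varepsilon$-smooth mechanism by at least this factor.*

The obstruction is topological. If the reduction were stable, Brouwer's theorem would produce a dataset that is concentrated away from the subspace selected for it.

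### 4.2 Orthogonal projections

One may want outputs of the form $\hat x_i=Px_i$, as in exact PCA, with $P$ an orthogonal projection of rank at most $k$. We call these *projection reductions*. They attain the same rate if a small $\delta$ is allowed, a setting that Theorem 3 also covers.

**Theorem 5.** *Let $n\ge2$ and $0<\delta\le n^{-2}$. There is a $\gamma$-accurate projection reduction $\pi$ such that, for every $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP mechanism $\mathcal A$ and every $\alpha\ge2$, the pipeline $\mathcal A\circ\pi$ is $\delta$-approximately $(\alpha,\hat\varepsilon)$-RDP with*
$$\hat\varepsilon=\tilde\varepsilon(\alpha,C\sqrt\kappa)+\frac{C\alpha\kappa^2(\kappa+\log(1/\delta))}{n^2}.$$
*For neighbors that both satisfy $\lambda_k\ge\lambda_*>0$, the argument $C\sqrt\kappa$ can be replaced by $C/\sqrt{\lambda_*}$.*

On data with gap $g$, the last statement gives displacement $O(1/\sqrt g)$, the square root of the bound for exact PCA.

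Both algorithms so far contain a private step. At a higher price, this step can be dropped altogether.

**Theorem 6.** *Let $\beta=\frac\kappa2\log(4d)$, let $X\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1)$ entries, and let $\pi$ project every record onto the range of $e^{\beta\Sigma}X$. Then $\pi$ is $\gamma$-accurate. For every $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP mechanism $\mathcal A$, the pipeline $\mathcal A\circ\pi$ is $\big(\alpha,\tilde\varepsilon(\alpha,2+\kappa\log(4d))\big)$-RDP.*

Here $X$ must remain secret. The guarantee has no additive term, so it yields pure DP for the Laplace and exponential mechanisms with Lipschitz statistics or scores. The algorithm is an exponential version of the randomized range finder of Halko et al. (2011), and its rank-one case appears in Carmon et al. (2019). Our coupling uses the identity behind quantum belief propagation (Hastings, 2007).

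## 5 Conclusion

Approximate rank reduction before a smooth private mechanism needs no eigengap. In high dimension, its optimal price is $\Theta(\sqrt{k/\gamma})$. This price is a worst case over downstream mechanisms, and a reduction tailored to one mechanism might do better. Our constants are large and have not been optimized. For $n\varepsilon<k/\gamma$, our upper and lower bounds do not match in general, and the exact price remains open.

# Appendix

Lemmas labeled by letters are quoted from the literature. Numbered lemmas are proved here.

## A Proofs for the upper bound (Section 3.1)

**Lemma A** (Davidson and Szarek, 2001; Halko et al., 2011, Section 10). *Let $X\in\mathbb R^{h\times r}$ have independent $\mathcal N(0,1)$ entries, and let $T$ be a fixed matrix with $h$ columns. Then $\mathbb E\|X\|\le\sqrt h+\sqrt r$. For $t\ge0$, each of the following fails with probability at most $e^{-t^2/2}$:*

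1. *$\|X^\top u\|\ge(\sqrt r-\sqrt h-t)\|u\|$ for all $u$;*
2. *$\|TX\|\le\|T\|(\sqrt r+t)+\|T\|_F$.*

**Lemma B** (Araki and Yamagami, 1981). *Matrices of equal size satisfy $\big\||X|-|X'|\big\|_F\le\sqrt2\,\|X-X'\|_F$.*

**Lemma C** (van Erven and Harremoës, 2014). *For $\alpha>1$, $D_\alpha$ is jointly quasi-convex, does not increase under post-processing, and is at least the KL divergence. Moreover, $D_\alpha(\mathcal N(u,\sigma^2I)\|\mathcal N(v,\sigma^2I))=\alpha\|u-v\|^2/(2\sigma^2)$.*

### A.1 Privacy

**Lemma 1.** *Suppose that $\pi$ draws a transcript $\omega$ with positive density $p_S$ and returns a deterministic function $\pi_\omega(S)$. Suppose that, for all neighbors, $D_\alpha(p_S\|p_{S'})\le\alpha\rho$ and the set*
$$\mathcal E=\{\omega:d_{12}(\pi_\omega(S),\pi_\omega(S'))\le\tau\}$$
*has probability at least $1-\delta$ under both $p_S$ and $p_{S'}$. If $\mathcal A$ is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP, then $\mathcal A\circ\pi$ is $\delta$-approximately $(\alpha,\hat\varepsilon)$-RDP with*
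$$\hat\varepsilon=\tilde\varepsilon(\alpha,\tau)+\alpha\rho+\frac\alpha{\alpha-1}\log\frac1{1-\delta}.$$

*Proof.* Let $\nu,\nu'$ be the joint laws of the transcript and the final output, conditioned on $\mathcal E$. Integrating over the output first gives
$$e^{(\alpha-1)D_\alpha(\nu\|\nu')}\le\frac{p_{S'}(\mathcal E)^{\alpha-1}}{p_S(\mathcal E)^\alpha}\,e^{(\alpha-1)\tilde\varepsilon(\alpha,\tau)}\int_{\mathcal E}p_S^\alpha\,p_{S'}^{1-\alpha}\le e^{(\alpha-1)\hat\varepsilon}.$$
The unconditioned laws dominate $(1-\delta)\nu$ and $(1-\delta)\nu'$. Discarding the transcript is post-processing. ∎

Lemmas 2–4 hold for any integer $r\ge16/\eta$, with $\sigma=\eta/(6\sqrt r)$.

**Lemma 2.** *The transcript $\omega=(G,A,B)$ satisfies $D_\alpha(p_S\|p_{S'})\le1728\,\alpha r/(n\eta)^2$ for all neighbors.*

*Proof.* Fix $G$, whose law does not depend on the data. Replacing a record changes $\Phi$ by at most $4/n$ and $\Psi$ by at most $8/n$ in Frobenius norm. By Lemma B, the squared change of $(|\Phi|,\Psi)$ is at most $96/n^2$. Lemma C gives the bound $48\alpha/(n\sigma)^2$. ∎

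**Lemma 3.** *For every transcript and all neighbors, $d_{12}(\pi_\omega(S),\pi_\omega(S'))\le2+1860/\sqrt\eta$.*

*Proof.* If Step 3 stops, both outputs vanish. Otherwise all codes have norm at most $30$, and the two runs have the same codes outside the changed position.

Let $M,M'$ be the two decoders and $E=M-M'$. Using the codes of $S$, put
$$b^2=\frac1n\sum_i\|Ey_i\|^2+\eta\|E\|_F^2.$$
Optimality over the convex feasible set gives $\langle\nabla F_S(M),E\rangle\le0\le\langle\nabla F_{S'}(M'),E\rangle$. Since $F_S$ is quadratic,
$$2b^2=\langle\nabla F_S(M)-\nabla F_S(M'),E\rangle\le\langle\nabla F_{S'}(M')-\nabla F_S(M'),E\rangle.$$
One example contributes $\frac2n(M'y-x)y^\top$ to the gradient, and this has Frobenius norm at most $2\cdot31\cdot30/n=1860/n$. Hence
$$b^2\le\frac{1860}n\|E\|_F\le\frac{1860\,b}{n\sqrt\eta}.$$
By Cauchy–Schwarz, $\sum_i\|Ey_i\|\le nb\le1860/\sqrt\eta$. Clipping is 1-Lipschitz, and the changed position contributes at most $2$. ∎

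### A.2 Accuracy

For the analysis we may assume $d\ge r$. Indeed, appending zero coordinates to the records leaves the law of the codes unchanged and only appends zero rows to the optimal decoder.

**Lemma 4.** *With probability at least $1-5e^{-r/32}$, Step 3 does not stop and there is $U\in\mathbb R^{d\times r}$ with orthonormal columns such that, for $V=UW$ and $Y=\frac1n\sum_ix_iy_i^\top$,*
$$\|\Sigma-UHU^\top\|\le160\eta,\qquad\|Y-V\Lambda\|\le20\eta,\qquad\frac1n\sum_iy_iy_i^\top\preceq\Lambda.$$

*Proof.* Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ retains the eigenvalues larger than $\eta$. Its range $\mathcal H$ has dimension at most $1/\eta\le r/16$. Put
$$\zeta=\frac1n\sum_i\|G^\top x_i\|^2\,\mathbf 1[\|G^\top x_i\|>2].$$
Consider the events

- (i) $\|G^\top u\|\ge\|u\|/2$ for all $u\in\mathcal H$;
- (ii) $\|\Sigma_2^{1/2}G\|\le2\sqrt\eta$;
- (iii) $\|\sigma N_1\|\le\eta/2$ and $\|\sigma N_2\|\le\eta/2$;
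- (iv) $\zeta\le\eta/4$.

By Lemma A with $t=\sqrt r/4$, each of (i) and (ii) fails with probability at most $e^{-r/32}$. With $t=\sqrt r$, (iii) fails with probability at most $2e^{-r/2}$. With $t=\sqrt r/2$, we get $\Pr[\|G^\top x_i\|>2]\le e^{-r/8}$. Since $\mathbb E\|G^\top x_i\|^4\le3$, Cauchy–Schwarz gives $\mathbb E\zeta\le\sqrt3e^{-r/16}$. By Markov's inequality and $r\ge16/\eta\ge16000$, (iv) fails with probability at most $\frac r2e^{-r/16}\le e^{-r/32}$.

Assume all four events. Let $A_0=|\Sigma G|$, $B_0=G^\top\Sigma G+2\eta I$ and $J_0=B_0^{-1}A_0$, and take a polar decomposition $\Sigma G=UA_0$. Both $\|\Phi-\Sigma G\|_F$ and $\|\Psi-G^\top\Sigma G\|$ are at most $\zeta$. Lemma B therefore gives
$$\|A-A_0\|\le\eta,\qquad\|B-B_0\|\le\eta,\qquad B\succeq\eta I.$$

*The encoder is bounded.* For $v\in\mathbb R^r$, events (i) and (ii) give
$$\|A_0v\|=\|\Sigma Gv\|\le2\|G^\top\Sigma_1Gv\|+2\eta\|v\|\le2\|G^\top\Sigma Gv\|+10\eta\|v\|\le7\|B_0v\|.$$
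Consequently $\|Av\|\le7\|Bv\|+8\eta\|v\|\le15\|Bv\|$. Thus $\|J_0\|\le7$ and $\|J\|\le15$, and Step 3 does not stop.

*First claim.* For a unit vector $u$,
$$u^\top(\Sigma-\Sigma GB_0^{-1}G^\top\Sigma)u=\min_v\big\{\|\Sigma^{1/2}(u-Gv)\|^2+2\eta\|v\|^2\big\}.$$
By (i), some $v$ with $\|v\|\le2$ has $u-Gv\perp\mathcal H$. By (ii), its objective value is at most $(5\sqrt\eta)^2+8\eta=33\eta$. The minimum is nonnegative, so $\|\Sigma-UA_0J_0U^\top\|\le33\eta$. Expanding the right-hand side verifies that
$$H-A_0J_0=J^\top(A-A_0)+(A-A_0)J_0-J^\top(B-B_0)J_0.$$
This matrix has norm at most $(15+7+105)\eta=127\eta$, and the first claim follows.

*Remaining claims.* Since $Y=\Phi JW$ and $AJW=W\Lambda$,
$$Y-V\Lambda=(\Phi-\Sigma G)JW+U(A_0-A)JW,$$
which has norm at most $15(\eta/4+\eta)\le20\eta$. Finally, $\Psi\preceq B$ by (iii), so
$$\frac1n\sum_iy_iy_i^\top=W^\top J^\top\Psi JW\preceq W^\top HW=\Lambda.\qquad∎$$

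*Proof of Theorem 2.* Privacy follows from Lemmas 1–3 with $\delta=0$. The outputs lie in the range of $M$, so they span at most $k$ dimensions.

On the event of Lemma 4, $V$ is a feasible decoder, and
$$F_S(V)=\operatorname{tr}\Sigma-2\operatorname{tr}(V^\top Y)+\frac1n\sum_i\|y_i\|^2+k\eta\le\operatorname{tr}\Sigma-\operatorname{tr}\Lambda+41k\eta.$$
Weyl's inequality gives $\operatorname{tr}\Lambda\ge\operatorname{top}_k(\Sigma)-160k\eta$. Clipping cannot increase the distance to $x_i$, so $\operatorname{exc}\le201k\eta$.

Outside this event $\operatorname{exc}\le1$, because the zero decoder is feasible. This case has probability at most $5e^{-1/(2\eta)}\le10\eta$. Hence $\mathbb E\operatorname{exc}\le211k\eta\le\gamma$. ∎

## B Proofs of the lower bound and of Theorem 1

*Proof of Theorem 3.*

**The dataset.** Set
$$p=q-k\ge2k,\qquad m=\lceil2^{15}n/\kappa\rceil,\qquad a=\lfloor n/(8q)\rfloor.$$
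Then $m\le2^{16}n/\kappa$ and $km\le n/512$. Let $\ell$ be the power of two in $(n/4,n/2]$, so that $\ell\ge k$. Let $(h_{ij})\in\{\pm1\}^{\ell\times k}$ consist of $k$ columns of a Hadamard matrix.

We work in $\mathbb R^k\oplus\mathbb R^p\subseteq\mathbb R^d$. For $j\le k$, draw $\mu_j$ independently and uniformly from $[-p^{-1/2},p^{-1/2}]^p$. Given these, draw $z_{j1},\dots,z_{jm}\in\{\pm p^{-1/2}\}^p$ with mean $\mu_j$, all coordinates being independent. Let $\bar z_j$ be their average. The dataset $S$ consists of:

- the $\ell$ probes $x_i=u\sum_jh_{ij}e_j$, in the first $\ell$ positions, where $u>0$ and $\ell u^2=m/2+a$;
- the $km$ records $(e_j+z_{ji})/\sqrt2$;
- $a$ copies of each basis vector of $\mathbb R^p$;
- zeros in the remaining positions.

The first three parts use at most $n$ positions. The probes lie in $\mathcal X$ because $k(m/2+a)\le n/1024+n/24<\ell$.

Let $Z$ have columns $\bar z_j$, and let $Q=\frac1m\sum_{j,i}z_{ji}z_{ji}^\top\succeq ZZ^\top$. Then
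$$n\Sigma=aI_q+\frac m2\Gamma,\qquad\Gamma=\begin{pmatrix}2I_k&Z^\top\\Z&Q\end{pmatrix}.$$
Let $P$ project onto the span of the outputs of $\pi$. We have $\operatorname{tr}(PI_q)\le k$ and $2n\gamma/m\le2^{-14}k$, so (1) yields
$$\mathbb E[\operatorname{top}_k(\Gamma)-\operatorname{tr}(P\Gamma)]\le2^{-14}k,\qquad\frac2m\,\mathbb E\sum_i\|\hat x_i-Px_i\|^2\le2^{-14}k.\tag{2}$$

**Accuracy forces correlation.** Test $\Gamma$ on the range of $\begin{pmatrix}I\\Z/2\end{pmatrix}$. If $t_1,\dots,t_k$ are the eigenvalues of $Z^\top Z$, then $Q\succeq ZZ^\top$ gives
$$\operatorname{top}_k(\Gamma)\ge\sum_j\frac{2+t_j+t_j^2/4}{1+t_j/4}\ge2k+\frac12\|Z\|_F^2.$$
On the other hand, $\operatorname{tr}(PI_q)\le k$ and $Q-2I\preceq Q^2/8$ give
$$\operatorname{tr}(P\Gamma)\le2k+\frac18\operatorname{tr}(Q^2)+2\sum_j\langle Pe_j,\bar z_j\rangle.$$

The mean of $\langle z_{ji},z_{j'i'}\rangle$ is $1$ for identical indices, $1/3$ for distinct indices in one group, and $0$ across groups. Its variance is at most $1/p$, so its second moment is at most its mean plus $1/p$. Summing over pairs gives
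$$\mathbb E\|Z\|_F^2\ge\frac k3,\qquad\mathbb E\operatorname{tr}(Q^2)\le\mathbb E\|Z\|_F^2+\frac{k^2}p\le\mathbb E\|Z\|_F^2+\frac k2.$$
Together with (2), the last three displays imply
$$\mathbb E\sum_j\langle Pe_j,\bar z_j\rangle\ge\frac k{32}-2^{-15}k.\tag{3}$$

**The mechanism.** Define the statistics
$$w_j=\operatorname{clip}\Big(\frac1{\ell u}\sum_{i\le\ell}h_{ij}\hat x_i\Big).$$
Orthogonality of the Hadamard columns gives $\frac1{\ell u}\sum_{i\le\ell}h_{ij}Px_i=Pe_j\in\mathcal X$. By Bessel's inequality and (2),
$$\mathbb E\sum_j\|w_j-Pe_j\|^2\le\frac1{\ell u^2}\,\mathbb E\sum_i\|\hat x_i-Px_i\|^2\le2^{-14}k.$$
Since $\|\bar z_j\|\le1$, replacing $Pe_j$ by $w_j$ in (3) loses at most $k/128$. We may therefore fix $j$ with $\mathbb E\langle w_j,\bar z_j\rangle\ge1/64$.

Let $\mathcal A$ release $w_j+\mathcal N(0,s^2I)$, where $s=1/(\ell u\varepsilon)$. The statistic $w_j$ is $1/(\ell u)$-Lipschitz in $d_{12}$, so $\mathcal A$ is $\varepsilon$-smooth.

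**Fingerprinting.** Under the uniform prior, $\mathbb E[\mu_j\mid S]=\frac m{m+2}\bar z_j$. Given $S$, the vector $w_j$ is independent of $\mu_j$. Hence
$$\mathbb E\langle w_j,\bar z_j-\mu_j\rangle=\frac2{m+2}\,\mathbb E\langle w_j,\bar z_j\rangle\ge b:=\frac1{100m}.$$
Fix $i$ such that $\xi=z_{ji}-\mu_j$ satisfies $\mathbb E\langle w_j,\xi\rangle\ge b$. Obtain a neighbor $S'$ by resampling $z_{ji}$ given $\mu_j$. Let $\phi$ and $\phi'$ be the inner products of $\xi$ with the pipeline's outputs on $S$ and $S'$.

Put $v=1/p+4s^2$. Since $\|\xi\|\le2$, we have $\mathbb E\phi\ge b$ and $\mathbb E\phi^2\le4+v$. Given $\mu_j$, the vector $\xi$ is independent of $S'$, and its coordinates are independent, centered, and supported in intervals of length $2/\sqrt p$. Integrating out the Gaussian noise and then applying Hoeffding's lemma gives
$$\mathbb Ee^{t\phi'}\le e^{t^2v/2}\quad\text{for all }t.$$

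Apply the privacy assumption for each value of $(S,S',\xi)$ and average. By convexity of the KL divergence, the laws of $\phi$ and $\phi'$ dominate $(1-\delta)\nu$ and $(1-\delta)\nu'$ for some distributions on $\mathbb R$ with $\mathrm{KL}(\nu\|\nu')\le\hat\varepsilon$. Let $\bar\nu$ be the mean of $\nu$. Cauchy–Schwarz on the remaining mass $\delta$ gives
$$(1-\delta)\bar\nu\ge b-\sqrt{\delta(4+v)}\ge b/2-\sqrt{\delta v},$$
where we used $2\sqrt\delta\le2/n\le b/2$.

The Donsker–Varadhan inequality gives $\hat\varepsilon\ge t\bar\nu-t^2v/2-\log\frac1{1-\delta}$. Optimizing over $t\ge0$ yields
$$\hat\varepsilon+2\delta\ge\frac{(b/2-\sqrt{\delta v})_+^2}{2v}\ge\frac{b^2}{16v}-\frac\delta2.$$
Finally, $p\ge2q/3$ and $s^{-2}=\varepsilon^2\ell(m/2+a)\ge c\varepsilon^2n(m+n/q)$. Thus
$$\frac{b^2}v\ge\frac c{m^2}\min\{q,\ \varepsilon^2n(m+n/q)\}.$$
Substituting $m=\Theta(n/\kappa)$ proves the theorem. ∎

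*Proof of Theorem 1.* The lower bound follows from $K^\star\ge1$ and Theorem 3 with $q=d$, $\delta=0$ and $\alpha=2$. Since $n\varepsilon\ge\kappa$ implies $\kappa^3/n^2\le\kappa\varepsilon^2$, Theorem 2 gives $K^\star=O(\sqrt\kappa)$.

For the other upper bound we use the algorithm of Dwork et al. (2014). Let $\omega=\Sigma+\sigma_0N$, where $N$ is a symmetric Gaussian matrix and $\sigma_0=1/(4\kappa\sqrt d)$. Project the records onto a leading $k$-dimensional eigenspace of $\omega$. Then $\mathbb E\operatorname{exc}\le2k\sigma_0\mathbb E\|N\|\le\gamma$. Neighbors satisfy $\|\Sigma-\Sigma'\|_F\le\sqrt2/n$, so Lemma 1 applies with $\tau=2$, $\rho=16\kappa^2d/n^2$ and $\delta=0$. This gives $K^\star=O(1+\kappa\sqrt d/(n\varepsilon))$. ∎

## C Proof for deterministic reductions (Theorem 4)

Let $\ell=\lfloor n/(4k)\rfloor\ge n/(8k)$. Suppose that the outputs on all neighbors are within distance $\Delta=2^{-15}n/k^2\le2^{-12}\ell/k$.

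**A slowly varying family of datasets.** Let $\mathcal K$ be the convex body of $2k\times2k$ matrices whose columns have norm at most $1/2$, and fix a small $h>0$. For $R\in\mathcal K$, the dataset $S(R)$ contains the following records in fixed positions, for each $a\le2k$:

- $\ell$ copies of $e_a$;
- the $\ell$ vectors $\big(h\lfloor R_{ba}/h+i/\ell\rfloor\big)_{b\le2k}$, for $0\le i<\ell$.

The remaining records are zero. For small $h$ all records lie in $\mathcal X$. Uniformly in $R$, as $h\to0$,
$$n\Sigma=\ell(I_{2k}+RR^\top)+o(1).$$
As one entry of $R$ varies, the dataset changes only at multiples of $h/\ell$, and each change affects one record. Thus, if all entries of $R-R'$ are smaller than $h/\ell$ in absolute value, $S(R)$ and $S(R')$ differ in at most $4k^2$ records.

**An approximate fixed point.** Let $w_a(R)$ consist of the first $2k$ coordinates of the average output of $\pi$ at the copies of $e_a$. Define $F:\mathcal K\to\mathcal K$ column by column as $F_a(R)=(e_a-w_a(R))/4$. For $R,R'$ as above,
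$$\sum_a\|F_a(R)-F_a(R')\|\le\frac{4k^2\Delta}{4\ell}\le2^{-12}k.$$
The map $F$ is piecewise constant. Averaging $F(R')$ over $R'\in\mathcal K$ with weight $(h/\ell-\max_{a,b}|R_{ba}-R'_{ba}|)_+$ defines a continuous self-map of $\mathcal K$. By Brouwer's theorem it has a fixed point $R$, which satisfies $\sum_a\|R_a-F_a(R)\|\le2^{-12}k$. Each summand is at most $1$, so $\|R-F(R)\|_F\le\sqrt k/64$.

**The reduction is inaccurate there.** Let $P$ project onto the span of $\pi(S(R))$, let $P_0$ be its upper-left $2k\times2k$ block, and put $R_0=(I-P_0)/4$. By (1),
$$\|F(R)-R_0\|_F\le\tfrac14\sqrt{n\gamma/\ell}\le\sqrt k/64.$$
Hence $\|R-R_0\|_F\le\sqrt k/32$.

The matrix $P_0$ has at most $k$ nonzero eigenvalues $t$, all in $[0,1]$. Therefore $\|PR_0\|_F^2=\frac1{16}\sum t(1-t)^2\le k/64$. If $\Pi$ projects onto a $k$-dimensional subspace of $\ker P_0$, then $\|\Pi R_0\|_F=\sqrt k/4$. It follows that
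$$\operatorname{exc}\ge\operatorname{tr}(\Pi\Sigma)-\operatorname{tr}(P\Sigma)\ge\frac{\ell k}n\Big[\Big(\frac7{32}\Big)^2-\Big(\frac5{32}\Big)^2\Big]-o(1)\ge\frac3{1024}-o(1).$$
For small $h$ this contradicts $\gamma\le2^{-11}$.

So some neighbors $S,S'$ have outputs at distance greater than $\Delta$. The mechanism $T\mapsto d_{12}(T,\pi(S))+\mathcal N(0,\varepsilon^{-2})$ is $\varepsilon$-smooth, and its pipeline has divergence at least $\alpha\Delta^2\varepsilon^2/2$ on this pair. ∎

## D Proofs for orthogonal projections (Section 4.2)

### D.1 Proof of Theorem 5

Run Steps 1–3 of Algorithm 1 with $r=\lceil\max\{16/\eta,\,32\log(5/\delta)\}\rceil$, and put $\theta=160\eta$. Retain the columns of $Y=\frac1n\sum_ix_iy_i^\top$ for which $\Lambda_{jj}>\theta$, and let $P$ project onto their span. Set $P=0$ if Step 3 stops or no column is retained. A subscript $+$ denotes restriction to the retained indices, which depend only on the transcript.

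We work on the event of Lemma 4 for $S$. There $R=Y_+-V_+\Lambda_+$ has norm at most $\theta/8$.

**Accuracy.** Since $H\succeq0$, Lemma 4 gives
$$\Sigma\succeq V_+\Lambda_+V_+^\top-\theta I,\qquad\operatorname{top}_k(\Sigma)\le\operatorname{tr}\Lambda_++2k\theta.$$
Also $(I-P)V_+\Lambda_+^{1/2}=-(I-P)R\Lambda_+^{-1/2}$, whose squared Frobenius norm is at most $k\theta$. Hence $\operatorname{tr}(P\Sigma)\ge\operatorname{tr}\Lambda_+-2k\theta$ and $\operatorname{exc}\le4k\theta$. Including the failure event, $\mathbb E\operatorname{exc}\le640k\eta+10\eta\le\gamma$.

**Privacy.** Let $Y_+'$ and $P'$ be computed from a neighbor $S'$ with the same transcript. If nothing is retained, both outputs vanish. Otherwise let $s>\theta$ be the smallest retained eigenvalue. Weyl's inequality gives $s\ge\lambda_k-\theta$, so $s\ge\lambda_k/2$.

All discarded eigenvalues of $H$ are at most $s$. Therefore
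$$\Sigma\preceq V_+\Lambda_+V_+^\top+2sI\preceq\frac1s(Y_+-R)(Y_+-R)^\top+2sI\preceq\frac2sY_+Y_+^\top+3sI.\tag{4}$$
The codes have norm at most $30$, so $e:=\|Y_+-Y_+'\|_F\le60/n$. Moreover,
$$\|(P-P')Y_+\|_F=\|(I-P')Y_+\|_F=\|(I-P')(Y_+-Y_+')\|_F\le e.$$
The smallest singular value of $Y_+$ is at least $7s/8$. In particular $\operatorname{rank}P'\le\operatorname{rank}P$, and
$$\|P-P'\|_F^2\le2\|(I-P')P\|_F^2\le2\Big(\frac{8e}{7s}\Big)^2.$$
Inserting these two bounds into (4) gives $\frac1n\sum_i\|(P-P')x_i\|^2\le10e^2/s$. By Cauchy–Schwarz, the two reduced datasets are within distance $2+190/\sqrt s$.

This holds with probability at least $1-\delta$ under $p_S$, and by symmetry the corresponding bound holds under $p_{S'}$. Both claims now follow from $s\ge\max\{\theta,\lambda_k/2\}$ and Lemmas 1 and 2, whose proofs treat each pair of neighbors separately. The last term in Lemma 1 is at most $4\delta\le4/n^2$ and is absorbed into the additive term. ∎

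### D.2 Proof of Theorem 6

Let $P$ be the projection onto the range of $e^{\beta\Sigma}X$.

**Accuracy.** By rotational invariance, assume that $\Sigma$ is diagonal with decreasing entries. The Cauchy–Binet formula gives
$$\varphi(t):=\tfrac12\log\det(X^\top e^{2t\Sigma}X)=\tfrac12\log\sum_{|I|=k}e^{2t\sum_{i\in I}\lambda_i}\det(X_I)^2,$$
where $X_I$ consists of the rows indexed by $I$. Thus $\varphi$ is convex. Differentiating the first expression gives $\varphi'(\beta)=\operatorname{tr}(P\Sigma)$. Keeping only the term $I=[k]$ in $\varphi(\beta)$, we obtain
$$\operatorname{tr}(P\Sigma)\ge\frac{\varphi(\beta)-\varphi(0)}\beta\ge\operatorname{top}_k(\Sigma)-\frac1{2\beta}\log\frac{\det(X^\top X)}{\det(X_{[k]})^2}.$$
By Gram–Schmidt, the numerator and the denominator are each a product of $k$ chi-squared variables with between $1$ and $d$ degrees of freedom. Since $-\log4\le\mathbb E\log\chi_j^2\le\log j$, we get $\mathbb E\operatorname{exc}\le k\log(4d)/(2\beta)=\gamma$.

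**Privacy.** For neighbors, put $E=\Sigma'-\Sigma$ and $\Theta_t=e^{2\beta(\Sigma+tE)}$ for $0\le t\le1$. Since $\Theta_t$ is positive definite, the equation
$$L_t\Theta_t+\Theta_tL_t=\dot\Theta_t$$
has a unique solution $L_t$, which is symmetric and continuous in $t$. In an eigenbasis of $\Sigma+tE$ with eigenvalues $a_i$, the formula for the derivative of the matrix exponential gives
$$(L_t)_{ij}=\frac{e^{2\beta a_i}-e^{2\beta a_j}}{(a_i-a_j)(e^{2\beta a_i}+e^{2\beta a_j})}E_{ij}=\frac{\tanh(\beta(a_i-a_j))}{a_i-a_j}E_{ij},$$
where the factor is $\beta$ if $a_i=a_j$. Hence $\|L_t\|_F\le\beta\|E\|_F\le\sqrt2\beta/n$.

Solve $\dot T_t=L_tT_t$ with $T_0=I$. The matrices $T_t\Theta_0T_t^\top$ and $\Theta_t$ satisfy the same linear initial-value problem, so they are equal. Consequently $Y_t=T_te^{\beta\Sigma}X$ has independent $\mathcal N(0,\Theta_t)$ columns. Since $T_t$ is invertible, almost surely $Y_t$ has rank $k$ for all $t$.

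Let $P_t$ project onto the range of $Y_t$. Then $(P_0,P_1)$ is a coupling of the projections selected on $S$ and $S'$. Differentiating $P_t=Y_t(Y_t^\top Y_t)^{-1}Y_t^\top$ gives
$$\dot P_t=(I-P_t)L_tP_t+P_tL_t(I-P_t),$$
so $\|\dot P_t\|_F\le\|L_t\|_F$. Thus $\|P_1-P_0\|_F\le\sqrt2\beta/n$ almost surely, and the coupled outputs are within $d_{12}$-distance $2+\sqrt2\beta\le2+\kappa\log(4d)$. The claim follows from the SRDP property of $\mathcal A$ and the joint quasi-convexity of $D_\alpha$. ∎
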